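# THE CONTINUOUS NEWTON'S METHOD, POLYNOMIAL SYSTEMS AND COMPACTNESS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION.

Suppose that $F$ is a differentiable function from one real Banach space $H$ to another, that $F(0)=0$, and that we wish to solve $F(u)=g$. On a suitable time scale, the continuous Newton's method asks for a path $z$ with
$$z(0)=0,\qquad F'(z(t))z'(t)=g\qquad(0\le t\le 1).\tag{1}$$
Along such a path $F(z(t))=tg$, so $u=z(1)$ is a solution. Only one right-hand side ever occurs in the linear equation in (1). One might therefore hope to get by with the following condition, where $b_r(x)$ and $B_r(x)$ are the open and closed balls of radius $r>0$ about $x$:
$$\text{for each } y \text{ in } b_r(0) \text{ there is an } h \text{ in } B_r(0) \text{ with } F'(y)h=g.\tag{2}$$

Neuberger [11] (see also [10]) proved that in finite dimensions (2) does yield a solution in $B_r(0)$. His Nash–Moser-type theorems [11, Theorems 3 and 5] give the same conclusion in infinite dimensions under a compactness hypothesis: $H$ is embedded in a Banach space $J$ in which its closed balls are compact, and $F$ is continuous for the topology of $J$. In a separable Hilbert space this amounts to weak continuity of $F$ on the ball. That excludes even $\|y\|^2$.

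Can the compactness hypothesis be dropped? Ekeland [4, Theorem 2] needs none, but he assumes a uniformly bounded right inverse of $F'(y)$ on the whole target space. Ivanov and Zlateva [9, Theorem 2] show, in great generality, that conditions like (2) give *approximate* solutions. To obtain exact solutions they too assume compactness [9, Corollary 3]. The failure of Peano's theorem in infinite dimensions ([3], [7], [8]) suggests that something is needed for general $F$. It does not tell us what to expect of a finite system of polynomial equations. We know of no earlier result on that case.

This note settles that case in Hilbert space, for every degree and every finite number of equations. A polynomial of degree at most $d$ is a sum of a constant and functions $y\mapsto A_k(y,\dots,y)$, where $A_k$ is bounded and $k$-linear and $1\le k\le d$. Call a pair $(d,m)$ of positive integers *admissible* for $H$ if, whenever $F:H\to\mathbb R^m$ is a polynomial of degree at most $d$ with $F(0)=0$ and (2) holds for some $r$ and $g$, we have
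$$tg\in F(b_r(0))\qquad(0\le t<1).\tag{3}$$
Little is lost by omitting $t=1$. If the vectors $h$ in (2) lie in a ball about $0$ of radius less than $r$, then (3), applied to a multiple of $g$, solves $F(u)=g$ itself. For an infinite dimensional Hilbert space, and also for $L^p(0,1)$ with $1<p<\infty$, admissibility is decided by this table:

| | $m=1$ | $m=2$ | $m\ge3$ |
|---|---|---|---|
| $d\le 2$ | yes | yes | yes |
| $d=3$ | yes | yes | **no** |
| $d\ge4$ | yes | **no** | **no** |

Each "no" comes from an example in which (2) holds with $g\neq0$, while $F(u)=tg$ has no solution anywhere in $H$ for any $t\ne0$. Thus two quartic equations, or three cubic ones, prevent the removal of compactness from Neuberger's theorem. In neither example can the degree or the number of equations be lowered.

We also show that a separable Banach space is reflexive exactly when $(2,2)$ is admissible for it. Finally, we give a quartic function into $L^2$ whose derivative has a uniformly bounded right inverse on a Sobolev space, but whose range meets that Sobolev space only at $0$.

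Two borrowed ideas enter the examples. Shkarin [12] used a multiplication operator without eigenvalues, together with a linear term, to construct a quartic that violates Rolle's theorem (see also [5], [6]). We use the same device, but we need a lower bound for the gradient that holds on all scales. The passage from degree four to degree three uses the substitution of Bass, Connell and Wright [1].

## 2. TWO EXAMPLES IN HILBERT SPACE.

Let $H_0=\mathbb R\times L^2(0,1)$, with points $y=(s,w)$. Put $\varepsilon=1/20$, $\Lambda=1000$, and
$$L(w)=\int_0^1w\,dx,\qquad T(w)=\int_0^1\sqrt x\,w^2\,dx.$$
Define three quadratic forms on $H_0$ by
$$P_1=\|w\|^2-s^2,\qquad P_2=P_1+2sL(w)-\varepsilon T(w),\qquad P_3=\Lambda\int_0^1x^2w^2\,dx,$$
and let
$$\varphi=P_1^2+P_2^2+P_3^2 .$$

To see the purpose of these forms, take $s=1$ and try to decrease $\varphi$. The first form asks that $w$ have norm one, and the third drives its mass toward $x=0$. With these two alone, the descent would stall at functions concentrated near a point $x_0>0$. For such functions $L$ is negligible and $T$ is not, so $P_2$ detects them. The weight $\sqrt x$ makes $L$ and $T$ scale alike under dilations that preserve the norm.

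**Theorem 1.** *Define the quartic polynomial $F:H_0\to\mathbb R^2$ by $F(s,w)=(s,\varphi(s,w))$, and let $g=(1,0)$. There is a constant $C$ such that for every $y$ in $H_0$ the equation $F'(y)h=g$ has a solution with $\|h\|\le C$. If $t\neq0$, then $F(u)=tg$ has no solution in $H_0$.*

*Proof.* If $\varphi(s,w)=0$, then $P_3=0$ gives $w=0$, and $P_1=0$ gives $s=0$. This proves the last assertion. For the first it suffices to find $C_0$ with
$$|\partial_s\varphi|\le C_0\|\nabla_w\varphi\|\qquad\text{on }H_0.\tag{4}$$
We can then take
$$h(y)=\Big(1,\,-\frac{\partial_s\varphi}{\|\nabla_w\varphi\|^2}\nabla_w\varphi\Big),\tag{5}$$
with $h(y)=(1,0)$ where $\nabla_w\varphi=0$.

Both sides of (4) are continuous, and both are multiplied by $|\lambda|^3$ when $y$ is multiplied by $\lambda$. So we may assume that $s=1$. Write
$$\alpha=P_1+P_2,\qquad\beta=P_2,\qquad\gamma=\Lambda P_3\ge0,$$
$$M(x)=\alpha-\varepsilon\beta\sqrt x+\gamma x^2,\qquad E=Mw+\beta,\qquad e=\|E\|.$$
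Differentiation gives $\nabla_w\varphi=4E$ and $\partial_s\varphi=4(\beta L-\alpha)$. We must show that $|\beta L-\alpha|\le C_0e$. Euler's identity for $\varphi$ reads
$$\varphi=(\beta L-\alpha)+\langle E,w\rangle.\tag{6}$$

*Step 1: large $w$.* Suppose that $n=\|w\|\ge4$. Then $\sqrt\varphi\ge n^2-1\ge2(n+2)$, so
$$|\beta L-\alpha|=|P_2(L-1)-P_1|\le(n+2)\sqrt\varphi\le\varphi/2.$$
By (6), $ne\ge\varphi/2\ge(n^2-1)\sqrt\varphi/2$. Hence
$$|\beta L-\alpha|\le\frac{2n(n+2)}{n^2-1}\,e\le4e .$$

From now on $\|w\|\le4$. Take norms in $L^2(0,\delta)$ in the equation $\beta=E-Mw$ to get
$$|\beta|\sqrt\delta\le e+4\big(|\alpha|+\varepsilon|\beta|\sqrt\delta+\gamma\delta^2\big)\qquad(0<\delta\le1).$$
Since $\varepsilon=1/20$, it follows that
$$\varepsilon|\beta|\sqrt x\le e+\tfrac14\big(|\alpha|+\gamma x^2\big)\qquad(0<x\le1).\tag{7}$$
We also have $\gamma\le16\Lambda^2$ and
$$\alpha=2\|w\|^2-2+2L-\varepsilon T\ge\|w\|^2-2\|w\|-2\ge-3.$$

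*Step 2: there is $C_1>0$ such that $\alpha\ge-C_1e$ whenever $\|w\|\le4$.* Suppose not. Then there is a sequence of functions $w$ with $\|w\|\le4$ along which
$$a:=-\alpha\in(0,3],\qquad e/a\to0.$$
We suppress the index, and inequalities are asserted for all sufficiently late terms. After passing to a subsequence, one of the following two cases holds throughout.

*Case A: $\gamma\le4a$.* Here $\Lambda^2\int x^2w^2\le12$, so $\|w\|_{L^2(1/4,1)}\le14/\Lambda$. By (7),
$$|M|\le\tfrac54(a+\gamma)+e\le7a.$$
Taking norms in $L^2(1/4,1)$ in $\beta=E-Mw$ gives $\frac{\sqrt3}2|\beta|\le e+98a/\Lambda$. Thus
$$|\beta|\le120a/\Lambda\le0.36.\tag{8}$$
On $(0,1/4)$ we have $\gamma x^2\le a/4$, so (7) gives $M\le-\frac7{16}a+e\le-a/3$ there. Therefore
$$\|w\|_{L^2(0,1/4)}\le\frac3a\Big(e+\frac{|\beta|}2\Big)\le\frac{180}\Lambda+o(1),$$
and so $\|w\|\le200/\Lambda=1/5$. But then $\beta=P_2\le\frac1{25}-1+\frac25=-0.56$, contrary to (8).

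*Case B: $\gamma>4a$.* Put
$$\xi=2\sqrt{a/\gamma}\in(0,1),\qquad\kappa=\beta\sqrt\xi/a,\qquad v(x)=\sqrt\xi\,w(\xi x)\quad(0<x<1/\xi).$$
Then $v$ has the same $L^2$ norm as $w$. With $\mu(x)=4x^2-1-\varepsilon\kappa\sqrt x$ we have
$$\|\mu v+\kappa\|_{L^2(0,1/\xi)}=e/a\to0.\tag{9}$$
Inequality (7) at $x=\xi$ gives $\varepsilon|\kappa|\le5/4+o(1)$. Pass to a subsequence along which $\kappa\to\kappa_*$ and the restrictions of $v$ to $(0,1)$ converge weakly to some $v_*$. By (9),
$$\mu_*v_*=-\kappa_*\quad\text{a.e. on }(0,1),\qquad\text{where }\mu_*(x)=4x^2-1-\varepsilon\kappa_*\sqrt x.$$
Now $\mu_*(0)=-1$ and $\mu_*(1)\ge7/4$. So $\mu_*$ has a zero in $(0,1)$, where it is smooth, and hence $1/\mu_*\notin L^2(0,1)$. It follows that $\kappa_*=0$, and then that $v_*=0$. In particular $\int_0^1v\to0$.

Since $\kappa\to0$, we have $\mu(x)\ge2x^2$ for $x\ge1$. By (9) and the Cauchy–Schwarz inequality,
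$$\int_1^{1/\xi}|v|\,dx\le\int_1^{1/\xi}\frac{|\mu v+\kappa|+|\kappa|}{2x^2}\,dx\to0.$$
Also $|\mu|\ge1/2$ on $(0,1/4)$, so $\|v\|_{L^2(0,1/4)}\to0$. Returning to $w$, we obtain
$$L=\sqrt\xi\int_0^{1/\xi}v\,dx=o(\sqrt\xi),\qquad\beta=\tfrac14\gamma\xi^{3/2}\kappa=o(\sqrt\xi),$$
$$T=\sqrt\xi\int_0^{1/\xi}\sqrt x\,v^2\,dx\ge\tfrac12\sqrt\xi\,\big(\|w\|^2-o(1)\big).$$
The definitions of $\alpha$ and $\beta$ give
$$a+\varepsilon T=2L-2\beta=o(\sqrt\xi).$$
Both terms on the left are nonnegative. Hence $a\to0$ and $T=o(\sqrt\xi)$, and the latter forces $\|w\|\to0$. Thus $P_1=\|w\|^2-1\to-1$, whereas $P_1=-a-\beta\to0$. This contradiction completes Step 2.

*Step 3: conclusion.* By Step 2 and (7),
$$M\ge\alpha-|\alpha|/4-e\ge-C_2e,\qquad\text{where }C_2=1+5C_1/4.$$
For any $f$ in $L^2(0,1)$,
$$\sum_{i=1}^3P_i(1,w)P_i(1,f)=\int Mf^2+2\beta\int f-\alpha=\varphi(1,w)+2\langle E,f-w\rangle+\int M(f-w)^2.$$
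Let $f$ be $\delta^{-1/2}$ times the indicator of $(0,\delta)$. Then $\|f-w\|\le5$, so the right side is at least $\varphi-10e-25C_2e$. Each $P_i(1,f)$ tends to $0$ as $\delta\to0$, so the left side tends to $0$. Consequently $\varphi\le(10+25C_2)e$. Now (6) gives
$$|\beta L-\alpha|\le\varphi+4e\le(14+25C_2)e,$$
and (4) is proved. $\square$

By (4) and Euler's identity, $\nabla_w\varphi$ vanishes only at the origin. So the Newton field (5) is bounded on all of $H_0$ and is a quotient of polynomials away from a single point. Nevertheless (1) has no solution on any interval $[0,\tau]$ with $\tau>0$.

One more equation allows the degree to be lowered. The substitution in [1] removes the square of a quadratic form at the cost of one equation. We first add variables so that there is only one square to remove.

**Theorem 2.** *There are a separable Hilbert space $H_1$, a cubic polynomial $G:H_1\to\mathbb R^3$ with $G(0)=0$, and a constant $C$ with the following properties. For every $Y$ in $H_1$ the equation $G'(Y)k=(1,0,0)$ has a solution with $\|k\|\le C(1+\|Y\|)$. If $t\ne0$, then $G(Y)=(t,0,0)$ has no solution in $H_1$.*

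*Proof.* Write $P_i(y)=\langle A_iy,y\rangle$ with $A_i$ bounded and self-adjoint on $H_0$, and let $c=\max_i\|A_i\|$. In the Hilbert tensor product $H_0\otimes H_0$, Lagrange's identity gives
$$c^2\|y\|^4-P_i(y)^2=\big\|y\otimes(c^2I-A_i^2)^{1/2}y\big\|^2+\tfrac12\big\|y\otimes A_iy-A_iy\otimes y\big\|^2.$$
Sum over $i$. We obtain a homogeneous quadratic polynomial $U$ from $H_0$ to the orthogonal sum $Z$ of six copies of $H_0\otimes H_0$ such that
$$\varphi(y)+\|U(y)\|^2=S(y)^2,\qquad\text{where }S(y)=\sqrt3\,c\|y\|^2.$$
On $H_1=H_0\times Z\times\mathbb R$ define, with $y=(s,w)$,
$$G(y,z,p)=\Big(s,\ \ p+S(y),\ \ \|z\|^2+2\langle z,U(y)\rangle-p^2-2pS(y)\Big).$$
This polynomial has degree three, and its last component equals
$$\varphi(y)+\|z+U(y)\|^2-(p+S(y))^2.$$
If $G(y,z,p)=(t,0,0)$, then $\varphi(y)+\|z+U(y)\|^2=0$. Hence $y=0$ and $t=0$.

With $h=h(y)$ from (5), put $k=(h,-U'(y)h,-S'(y)h)$. In the direction $k$, the derivative of $s$ is $1$, and the derivatives of $\varphi(y)$, $z+U(y)$ and $p+S(y)$ are $0$. So $G'(y,z,p)k=(1,0,0)$. The bound on $k$ follows from the boundedness of $h$. $\square$

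## 3. THE CONTINUOUS NEWTON'S METHOD WITHOUT COMPACTNESS.

Could the examples be made smaller? To show that they cannot, we replace (1) by a succession of short steps. In this section $H$ is a Banach space, $F:H\to\mathbb R^m$ is a polynomial with $F(0)=0$ that satisfies (2), and $D=b_r(0)$.

The first lemma is Neuberger's stepping argument, with completeness in place of compactness. Ordering arguments of this kind are standard (see [2], and compare [9, Proposition 17]).

**Lemma 1.** *Suppose that $a\in H$, that $\rho,t>0$, and that $\eta\ge0$. Suppose also that for each $z$ in $b_{\rho t}(a)$ there are arbitrarily small $\tau>0$ and points $z'$ in $B_{\rho\tau}(z)$ with $\|F(z')-F(z)-\tau g\|\le\eta\tau$. Then some $u$ in $B_{\rho t}(a)$ satisfies $\|F(u)-F(a)-tg\|\le\eta t$.*

*Proof.* Partially order $[0,t]\times H$ by writing $(\sigma,z)\preceq(\sigma',z')$ when
$$\|z'-z\|\le\rho(\sigma'-\sigma)\quad\text{and}\quad\|F(z')-F(z)-(\sigma'-\sigma)g\|\le\eta(\sigma'-\sigma).$$
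Along a chain, $z$ is a Lipschitz function of $\sigma$, so it extends continuously to the supremum of the values of $\sigma$. Since $F$ is continuous, this gives an upper bound for the chain. By Zorn's lemma there is a maximal element $(\sigma,u)\succeq(0,a)$. If $\sigma<t$, then $u\in b_{\rho t}(a)$ and one more step contradicts maximality. So $\sigma=t$. $\square$

Taking $\rho=r$, $z'=z+\tau h$ and $\eta>0$ arbitrary, we recover the known existence of approximate solutions:
$$F(a)+tg\in\overline{F(B_{rt}(a))}\qquad\text{whenever }t>0\text{ and }B_{rt}(a)\subset D.\tag{10}$$
Say that $z$ in $D$ *admits exact steps* if for each $\rho>r$ there are arbitrarily small $\tau>0$ and points $z'$ in $B_{\rho\tau}(z)$ with $F(z')=F(z)+\tau g$. If every point of $D$ admits exact steps, then (3) holds. To see this for $0<t<1$, apply Lemma 1 with $a=0$, $\eta=0$ and $r<\rho<r/t$.

For a closed subspace $N$ of $H$ and $y$ in $D$, let
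$$\Gamma_N(y)=\{h\in N\cap B_r(0):F'(y)h=g\}.$$

**Lemma 2.** *Suppose that $z\in D$, that $\Gamma_N(z)$ is not empty, and that $F(z+N)-F(z)\subset F'(z)N$. Then $z$ admits exact steps.*

*Proof.* Take $h$ in $\Gamma_N(z)$. Choose a finite dimensional subspace $N_0$ of $N$ that $F'(z)$ maps bijectively onto $F'(z)N$. The function
$$(\tau,k)\mapsto F(z+\tau h+k)-F(z)-\tau g$$
maps $\mathbb R\times N_0$ into $F'(z)N$. At $(0,0)$ it vanishes, its derivative in $\tau$ vanishes, and its derivative in $k$ is invertible. The implicit function theorem gives zeros $(\tau,k(\tau))$ with $k(\tau)=o(\tau)$. Take $z'=z+\tau h+k(\tau)$. $\square$

At a singular point, (2) carries second order information. This is where reflexivity enters.

**Lemma 3.** *Suppose that $H$ is reflexive, that $z\in D$, and that $\Gamma_N(y)$ is not empty for any $y$ in $D\cap(z+N)$. Let $q=\lambda\circ F$, where $\lambda$ is a linear functional on $\mathbb R^m$ with $\lambda(g)=0$. If $q'(z)$ vanishes on $N$, then there is an $h$ in $\Gamma_N(z)$ such that*
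$$q''(z)(h,k)=0\qquad(k\in N).$$

*Proof.* Fix $k$ in $N$. For large $n$ choose $h_n$ in $\Gamma_N(z+k/n)$. A subsequence converges weakly, and its limit $h$ belongs to $\Gamma_N(z)$. Since $q'(z)h_n=0$,
$$0=n\lambda(g)=n\,q'(z+k/n)h_n=q''(z)(h_n,k)+O(1/n).$$
So $q''(z)(h,k)=0$, for an $h$ in $\Gamma_N(z)$ that may depend on $k$.

The functionals $q''(z)(h,\cdot)|_N$ with $h\in\Gamma_N(z)$ form a convex, weakly compact subset of $N^*$. Suppose that this set does not contain $0$. By separation and the reflexivity of $N$, all of its members are then positive at a single $k$ in $N$. We have just seen that this is impossible. $\square$

## 4. ZERO FINDING FOR POLYNOMIAL SYSTEMS.

**Theorem 3.** *The pairs $(1,m)$ and $(d,1)$ are admissible for every Banach space. The pairs $(2,m)$ and the pair $(3,2)$ are admissible for every reflexive Banach space.*

*Proof.* We may assume that $g\neq0$. Fix $z$ in $D$. It suffices to show that $z$ admits exact steps. If $d=1$ or $m=1$, Lemma 2 applies with $N=H$. For the remaining cases let $H$ be reflexive.

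*Quadratic systems.* Call a closed subspace $N$ *sufficient* if $\Gamma_N(y)\ne\emptyset$ for all $y$ in $D\cap(z+N)$. By (2), $H$ is sufficient. Let $V(N)\subset\mathbb R^m$ be the linear span of $F(z+N)-F(z)$, and choose a sufficient $N$ for which $\dim V(N)$ is least. We have $F'(z)N\subset V(N)$. If equality holds, Lemma 2 finishes the argument.

Otherwise there is a linear functional $\lambda$ that vanishes on $F'(z)N$ but not on all of $V(N)$. Since $g\in F'(z)N$, we have $\lambda(g)=0$. Let $q=\lambda\circ F$, and let $A$ be its constant second derivative. Then
$$q(z+k)=q(z)+\tfrac12A(k,k)\qquad(k\in N).$$
Put
$$N'=\{k\in N:A(k,l)=0\text{ for all }l\in N\}.$$
If $y\in D\cap(z+N')$, then $y+N=z+N$ and $q'(y)$ vanishes on $N$. Lemma 3, applied at $y$, gives a member of $\Gamma_N(y)$ that lies in $N'$. Thus $N'$ is sufficient. But $q$ is constant on $z+N'$, so $V(N')\subset V(N)\cap\ker\lambda$. This contradicts the choice of $N$.

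*Two cubic equations.* After a linear change of coordinates in $\mathbb R^2$ we have $g=(1,0)$. Write $F-F(z)=(f,q)$. If $q'(z)\ne0$, then $F'(z)$ is onto, because its range also contains $(1,0)$. Lemma 2 then applies with $N=H$.

Suppose that $q'(z)=0$. Lemma 3 gives $h$ in $\Gamma_H(z)$ with $q''(z)(h,h)=0$. Since $q$ has degree at most three, there is a number $c$ such that
$$q(z+\sigma h)=c\sigma^3\qquad(\sigma\in\mathbb R).$$
If $c=0$, Lemma 2 applies with $N=\mathbb Rh$.

Suppose that $c\ne0$, and let $\tau>0$ be small. Put $a_\pm=z\pm\tau^2h$. Then $q(a_+)$ and $q(a_-)$ are nonzero and of opposite signs, and $f(a_\pm)=O(\tau^2)$. Apply (10) at $a_\pm$ with $t=\tau-f(a_\pm)$. For every $\eta$ in $(0,\tau^2)$ we get points $u_\pm$ with
$$\|u_\pm-z\|\le r\tau+O(\tau^2),\qquad|f(u_\pm)-\tau|\le\eta,\qquad|q(u_\pm)-q(a_\pm)|\le\eta.$$
The implied constants, here and below, do not depend on $\eta$.

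On the segment $I$ from $u_-$ to $u_+$, the function $f$ differs from an affine function by $O(\tau^2)$. Hence $f=\tau+O(\tau^2)$ on $I$. In a fixed neighborhood of $z$ we have $f'(\cdot)h\ge1/2$. So there is a continuous real function $\sigma$ on $I$ such that
$$f(y+\sigma(y)h)=\tau,\qquad|\sigma(y)|\le2|f(y)-\tau|=O(\tau^2).$$
At the ends of $I$ we have $|\sigma|\le2\eta$, and $q$ is Lipschitz on bounded sets. For small enough $\eta$, therefore, $q(y+\sigma(y)h)$ has opposite signs at the two ends, and it vanishes at some $y$ in $I$. The point $z'=y+\sigma(y)h$ satisfies $F(z')=F(z)+\tau g$ and $\|z'-z\|\le r\tau+O(\tau^2)$. So $z$ admits exact steps. $\square$

We can now justify the table in the introduction.

**Theorem 4.** *Suppose that $H$ is a reflexive Banach space and that some bounded linear operator maps $H$ onto an infinite dimensional Hilbert space. Then $(d,m)$ is admissible for $H$ if and only if*
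$$m=1,\qquad\text{or}\qquad d\le2,\qquad\text{or}\qquad(d,m)=(3,2).$$
*For any other pair and any $r>0$, there are a polynomial $F:H\to\mathbb R^m$ of degree at most $d$ with $F(0)=0$ and a vector $g\ne0$ such that (2) holds and $tg\notin F(H)$ for all $t\ne0$.*

*Proof.* The listed pairs are admissible by Theorem 3. Any other pair has $d\ge4$ and $m\ge2$, or else $d=3$ and $m\ge3$. By hypothesis there are bounded linear maps of $H$ onto $H_0$ and onto $H_1$. Compose the appropriate one with the polynomial of Theorem 1 or Theorem 2, and add zero components until there are $m$.

By the open mapping theorem, the resulting $F$ has solutions of $F'(y)h=(1,0,\dots,0)$ that are uniformly bounded for $y$ in $b_r(0)$. So (2) holds with $g=(\delta,0,\dots,0)$ for small $\delta>0$. No nonzero multiple of $g$ lies in the range of $F$. $\square$

Besides infinite dimensional Hilbert spaces, Theorem 4 covers $L^p(0,1)$ for $1<p<\infty$. There the Rademacher functions span a complemented copy of $\ell^2$, by Khintchine's inequality.

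In a separable space that is not reflexive, two quadratic equations are already too many.

**Theorem 5.** *Suppose that $H$ is a separable Banach space that is not reflexive. Then $(d,m)$ is admissible for $H$ if and only if $d=1$ or $m=1$. In particular, a separable Banach space is reflexive if and only if $(2,2)$ is admissible for it.*

*Proof.* In view of Theorem 3 we need only show that $(2,2)$ is not admissible. Choose $\zeta$ of norm one in $H^{**}\setminus H$. A nonzero vector of $H$ annihilated by $\ker\zeta\subset H^*$ would be a multiple of $\zeta$. So $\ker\zeta$ separates the points of $H$. Since $H$ is separable, some sequence $\ell_1,\ell_2,\dots$ of unit vectors in $\ker\zeta$ also separates points. Choose $f$ in $H^*$ with $\zeta(f)=1$, and define
$$q(y)=\sum_{n=1}^\infty2^{-n}\ell_n(y)^2,\qquad F=(f,q).$$
If $F(u)=(t,0)$, then $u=0$ and $t=0$.

For each $y$ in $H$ we have $q'(y)\in\ker\zeta$. Hence $\|f-cq'(y)\|\ge1$ for every real $c$. By the Hahn–Banach theorem, the restriction of $f$ to $\ker q'(y)$ has norm at least one. So there is an $h$ with $\|h\|\le2$ and $F'(y)h=(1,0)$. Thus (2) holds with $r=2$ and $g=(1,0)$, and (3) fails. $\square$

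## 5. AN INVERSE FUNCTION EXAMPLE.

In Nash–Moser problems the linearized equation can typically be solved for all sufficiently smooth right-hand sides. One might hope that such a dense supply of directions would make compactness unnecessary, as a full supply does in Ekeland's theorem. By itself it does not.

**Theorem 6.** *Suppose that $k$ is a positive integer and that $W$ is the Sobolev space $W^{k,2}(0,1)$. There are a separable Hilbert space $H$, a quartic polynomial $F:H\to L^2(0,1)$ with $F(0)=0$, and a constant $C$ such that for each $y$ in $H$ some linear operator $R(y):W\to H$ satisfies*
$$F'(y)R(y)g=g,\qquad\|R(y)g\|_H\le C\|g\|_W\qquad(g\in W),$$
*and yet $F(u)=g$ has no solution for any nonzero $g$ in $W$.*

*Proof.* Let $H$ be the orthogonal sum of a sequence of copies of $H_0$, with points $y=(y_1,y_2,\dots)$, where $y_j=(s_j,w_j)$. Let $e_1,e_2,\dots$ be an orthonormal basis of $W$, and let $\chi_j$ be the indicator of $(4^{-j},2\cdot4^{-j})$. Define
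$$F(y)=\sum_{j=1}^\infty s_je_j+\sum_{j=1}^\infty\varphi(y_j)\chi_j.$$
The first sum is a bounded linear map into $W$. The second comes from a bounded $4$-linear map into $L^2(0,1)$.

For $g=\sum g_je_j$ in $W$ put $R(y)g=(g_jh(y_j))_{j\ge1}$, with $h$ as in (5). Theorem 1 gives the two stated properties of $R(y)$.

If $F(u)\in W$, then the step function $\sum\varphi(u_j)\chi_j$ belongs to $W$. It therefore agrees almost everywhere with a continuous function. This forces $\varphi(u_j)=0$ for every $j$. Hence $u=0$ and $F(u)=0$. $\square$

## 6. TWO PROBLEMS.

We end with two questions that we have not been able to answer. The proof of Theorem 3 for quadratic systems lowers the dimension of a subspace of the target, so it is confined to finitely many equations.

**Problem 1.** *Suppose that $F$ is a quadratic polynomial between infinite dimensional Hilbert spaces, that $F(0)=0$, and that (2) holds. Must (3) hold?*

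In all of our examples the derivative has a large kernel, so the linearized equation does not determine the Newton direction.

**Problem 2.** *Is there a polynomial $F$ between Hilbert spaces, with $F(0)=0$ and $F'(y)$ injective for each $y$ in $b_r(0)$, for which (2) holds and (3) fails?*

## REFERENCES

[1] H. Bass, E. H. Connell, and D. Wright, The Jacobian conjecture: reduction of degree and formal expansion of the inverse, *Bull. Amer. Math. Soc.* **7** (1982) 287–330.

[2] H. Brezis and F. E. Browder, A general principle on ordered sets in nonlinear functional analysis, *Adv. Math.* **21** (1976) 355–364.

[3] J. Dieudonné, Deux exemples singuliers d'équations différentielles, *Acta Sci. Math. (Szeged)* **12** (1950) 38–40.

[4] I. Ekeland, An inverse function theorem in Fréchet spaces, *Ann. Inst. H. Poincaré Anal. Non Linéaire* **28** (2011) 91–105.

[5] J. Ferrer, Rolle's theorem for polynomials of degree four in a Hilbert space, *J. Math. Anal. Appl.* **265** (2002) 322–331.

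[6] ———, A polynomial of degree four not satisfying Rolle's theorem in the unit ball of $l_2$, *Czechoslovak Math. J.* **55** (2005) 499–501.

[7] A. N. Godunov, Peano's theorem in Banach spaces, *Funct. Anal. Appl.* **9** (1975) 53–55.

[8] P. Hájek and M. Johanis, On Peano's theorem in Banach spaces, *J. Differential Equations* **249** (2010) 3342–3351.

[9] M. Ivanov and N. Zlateva, Surjectivity in Fréchet spaces, *J. Optim. Theory Appl.* **182** (2019) 265–284. (Results are numbered as in arXiv:1805.07055.)

[10] J. W. Neuberger, A near minimal hypothesis Nash-Moser theorem, *Int. J. Pure Appl. Math.* **4** (2003) 269–280.

[11] ———, The continuous Newton's method, inverse functions, and Nash-Moser, *Amer. Math. Monthly* **114** (2007) 432–437.

[12] S. A. Shkarin, On Rolle's theorem in infinite-dimensional Banach spaces, *Mat. Zametki* **51** (1992) 128–136.
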